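# How many penalties can cross-validation tune? Sharp consistency of multi-ridge regression for system identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-ridge regression gives each model coefficient its own $\ell_2$ penalty and selects all the penalties by cross-validation. The estimate is known to be consistent for identifiable models of fixed order. This paper determines how fast the order may grow. For an autoregressive model with $p$ coefficients, $N$ samples and randomly drawn folds, the in-sample prediction error vanishes if and only if $p/N\to0$. Under this condition every coefficient converges with probability one, for any data-independent choice of folds. For $p$ growing up to a constant multiple of $N/\log N$, the squared parameter error has exact order $p/N$, however sparse the system is. For Output Error models, the instrumental-variable estimate approaches the set of correct models at rate $N^{-1/2}$, even when over-parameterization destroys identifiability.

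**Keywords:** System identification, Multi-ridge regression, Cross-validation, Instrumental variables.

## 1. INTRODUCTION

When the order of a dynamical system is unknown, it is common to fit a large model and let regularization suppress the superfluous terms. Using one penalty per coefficient, as in Hoerl and Kennard (1970), makes this possible without biasing the relevant terms. However, there are then as many hyperparameters to estimate as parameters.

Bengio (2000) tuned such penalties by gradient descent and asked how much overfitting results when there are too many. Maroni et al. (2023, 2024) developed this *multi-ridge* method. The main result of Maroni et al. (2024, Propositions 3 and 4) is that the cross-validated estimate is consistent for *Autoregressive with Exogenous Inputs* (ARX) and *Output Error* (OE) models. The order is fixed, no rate is given, and the argument requires identifiability.

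The closest quantitative work known to us is Feng and Simon (2020). They bound the cost of tuning $p$ hyperparameters by $p/N$ times logarithmic factors, which for multi-ridge regression gives consistency up to $p=o(N/\log N)$ at best. They assume independent observations and a restricted range of penalties, and treat hold-out or fold-averaged models rather than the model refitted on all the data. Mu et al. (2021) analyse cross-validated quadratic penalties in fixed dimension. Červinka (2026) describes the optimal hold-out loss under feature-wise penalties by sign constraints, which explains qualitatively why they overfit.

This paper studies the refitted estimate of Maroni et al. (2024), with dependent data and unrestricted penalties.

- **ARX structure (Proposition 5).** Consistency extends from fixed $p$ to every $p=o(N)$, and a converse shows that this range is optimal. Matching upper and lower bounds give the error rate up to $p$ of order $N/\log N$.
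- **OE structure (Proposition 7).** Consistency is strengthened to the rate $N^{-1/2}$, and identifiability is no longer required.

Reaching $p=o(N)$ calls for an argument that avoids the smallest eigenvalue of the sample covariance matrix. For lagged white noise, this eigenvalue tends to zero whenever $p/N$ has a positive limit, however small (Onatski and Kargin (2024)). We bound a determinant instead.

## 2. PROBLEM SETTING

### 2.1 Data-generating system

Let $e(k)$ and $w(k)$ be mutually independent i.i.d. sequences of zero-mean sub-Gaussian variables with bounded densities, and let $\sigma^2=\mathbb E[e^2(k)]$. The model regressor is
$$x(k)=[y(k-1),\dots,y(k-n_{\rm a}),u(k-1),\dots,u(k-n_{\rm b})]'\in\mathbb R^p,$$
with $p=n_{\rm a}+n_{\rm b}$. The system is fixed and all signals are stationary. The model orders are at least the true ones, and the true vector $\theta_{\rm o}$ is padded with zeros. Its support $J$ therefore has a fixed size.

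- **ARX structure.** Here $y(k)=x'(k)\theta_{\rm o}+e(k)$. This equation is the first row of a stable recursion for $s(k)=[y(k),u(k)]'$:
$$s(k)=\sum_{i=1}^rF_i\,s(k-i)+[e(k),w(k)]'.\tag{1}$$
White inputs, autoregressive inputs and linear feedback are all covered. The orders $n_{\rm a},n_{\rm b}$ may depend arbitrarily on $N$.
- **OE structure.** Here $y(k)=y_{\rm o}(k)+e(k)$, where $y_{\rm o}(k)=x_{\rm o}'(k)\theta_{\rm o}$ is a stable recursion and $x_{\rm o}$ is $x$ with $y_{\rm o}$ in place of $y$. The input is obtained from $w$ by a nonzero stable rational filter. The orders are fixed.

### 2.2 Identification problem

We observe $(x(k),y(k))$ for $k=1,\dots,N$. The arrays $X,Y,e,w$ stack $x'(k),y(k),e(k),w(k)$, and a subscript $T\subseteq\{1,\dots,N\}$ selects rows. We set $H_T=X_T'X_T$ and $b^T=X_T'e_T$, and omit $T$ for the full sample.

For $\Lambda=\operatorname{diag}(\lambda)$, the estimate based on $T$ is
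$$\hat\theta^T(\lambda)=\arg\min_\theta\ L_T(\theta)+\tfrac12\theta'\Lambda^2\theta,\tag{2}$$
with the following losses.

- **ARX structure:** $L_T(\theta)=\|Y_T-X_T\theta\|^2/(2|T|)$.
- **OE structure:** $L_T(\theta)=\big\|\sum_{k\in T}z(k)(y(k)-x'(k)\theta)\big\|^2/(2|T|^2)$. The instruments $z(k)\in\mathbb R^p$ are obtained from $u$ by fixed stable rational filters.

### 2.3 Multi-fold cross-validation

Fix $Q\ge2$, and let $N$ run through any infinite set of multiples of $Q$. The indices are split, independently of the data, into folds $V_1,\dots,V_Q$ of size $N_V=N/Q$. Their complements $T_q$ have size $N_T=N-N_V$. The folds are called *shuffled* if the partition is uniformly random. The criterion is
$$E(\lambda)=\sum_{q=1}^QL_{V_q}\big(\hat\theta^{T_q}(\lambda)\big),$$
defined whenever the training problems have unique solutions. Its infimum need not be attained, so we consider any measurable choice $\lambda^\star$ with
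$$E(\lambda^\star)\le\inf_\lambda E(\lambda)+1/N.\tag{3}$$
The refitted estimate, its error and its in-sample prediction error are
$$\hat\theta=\hat\theta(\lambda^\star),\qquad\hat\delta=\hat\theta-\theta_{\rm o},\qquad R_N=\|X\hat\delta\|^2/N.$$

For ARX models we use the unnormalized quantities $D=N_T\Lambda^2$ and
$$\mathrm{CV}(D)=\sum_{q=1}^Q\big\|Y_{V_q}-X_{V_q}(H_{T_q}+D)^{-1}X_{T_q}'Y_{T_q}\big\|^2=2N_VE(\lambda).$$
By (3), the selected $D$ minimizes $\mathrm{CV}$ to within $1$.

## 3. ASYMPTOTIC BEHAVIOUR

The positive constants $c,C$ depend only on the data-generating mechanism, the instruments and $Q$, and may change from line to line. We write $\|a\|_A^2=a'Aa$. The notation $a_N\asymp_Pb_N$ means that both $a_N/b_N$ and $b_N/a_N$ are $O_P(1)$.

A *normalized sum* is a variable of the form
$$\xi=N^{-1/2}\sum_{k\in T}\big(a_1(k-i)a_2(k-j)-\mathbb E[a_1(k-i)a_2(k-j)]\big),$$
where $a_1,a_2$ are scalar signals from Section 2. We use three standard tools. Their bounds are uniform in the lags and in $T$, so they apply to random folds by conditioning.

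**(T1)** If $\varepsilon$ has independent, centred, uniformly sub-Gaussian entries, then
$$|\varepsilon'A\varepsilon-\mathbb E[\varepsilon'A\varepsilon]|\le C(\|A\|_F\sqrt\tau+\|A\|\tau)$$
with probability at least $1-2\exp(-\tau)$ (Rudelson and Vershynin (2013)). Our signals are images of $(e,w)$ under bounded linear operators. So, with this probability, a signal has energy at most $C(l+\tau)$ over $l$ given instants, and likewise $|\xi|\le C(\sqrt\tau+\tau/\sqrt N)$.

**(T2)** The joint cumulant of $l\ge2$ normalized sums is $O(N^{1-l/2})$. Indeed, a cumulant of products is a sum, over indecomposable partitions, of products of cumulants of the factors (Brillinger (1981), Theorem 2.3.2). The latter decay exponentially in the spread of their time arguments. Indecomposability connects the $l$ summation indices, so the sum over all but one of them is bounded.

**(T3)** Let $x(k)$ be predictable, let $e(k)$ be conditionally centred and sub-Gaussian, and let $H_0\succ0$ be known at time $k_0$. Put $H=H_0+\sum_{k=k_0+1}^Nx(k)x'(k)$. With probability at least $1-\exp(-\tau)$,
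$$\Big\|\sum_{k=k_0+1}^Nx(k)e(k)\Big\|^2_{H^{-1}}\le C\Big(\log\frac{\det H}{\det H_0}+\tau\Big)$$
(Abbasi-Yadkori et al. (2011), Theorem 1).

The rest of this section concerns the ARX structure. The spectral density of (1) is bounded above and below. Hence $\Gamma=\mathbb E[x(k)x'(k)]$ satisfies $cI\preceq\Gamma\preceq CI$ for all orders.

### 3.1 Behaviour in training

Let $P$ be the orthogonal projector onto the columns of $X$. The first proposition limits the amount of noise that the model can fit. Its proof averages over a circulant-type component of a Toeplitz matrix, an idea related to the spectral averaging of Sen and Virág (2011).

**Proposition 1. [Fitted noise for ARX models]**
Let $p\le N$ and $\tau\ge1$. With probability at least $1-C\exp(-\tau)$,
$$\|Pe\|^2+\|Pw\|^2\le C\big(p\log(2N/p)+\tau\big).$$

**Proof:** Adding columns enlarges $P$, so we may give both signals the same even number $n$ of lags, with $p/2\le n\le2p$. If $N\le3n$, the claim follows from (T1).

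Otherwise let $H_0=\sum_{k=1}^{3n}x(k)x'(k)$. Let $X_0$ be the square matrix formed by rows $1,\dots,n$ and $2n+1,\dots,3n$ of $X$. Then $\det H_0\ge(\det X_0)^2$, and $X_0$ is a function of $\mathbf s=(s(k))_{1-n\le k\le3n}\in\mathbb R^{8n}$.

*Step 1: Gaussian data.* Suppose first that $\mathbf s$ is standard Gaussian. Let $\omega_l=(2l-1)\pi/n$ for $l=1,\dots,n/2$. The sequences $n^{-1/2}\cos(\omega_lk)$ are orthonormal on any $2n$ consecutive instants. Let $g_1,\dots,g_n$ be the coordinates along them of $y$ on $[1-n,n]$ and of $u$ on $[n+1,3n]$.

These are independent standard Gaussian variables. The first half enter only the upper-left $n\times n$ block of $X_0$, and the second half only the lower-right block. The matrices $\frac2n[\cos(\omega_l(k-j))]_{k,j=1}^n$ are mutually orthogonal projectors of rank two. Therefore
$$\frac2{\sqrt n}X_0=\sum_{l=1}^ng_l\Pi_l+B,$$
where the $\Pi_l$ are mutually orthogonal rank-two projectors with sum $I_{2n}$, and $B$ is independent of the $g_l$.

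Given $B$, the determinant of this matrix has degree at most two in each $g_l$, and the coefficient of $g_1^2\cdots g_n^2$ is one. Let $K=\sup_{a\in\mathbb C}\mathbb E|g_1-a|^{-1/2}<\infty$. By factorization and the Cauchy–Schwarz inequality, every monic quadratic $f$ satisfies $\mathbb E|f(g_1)|^{-1/4}\le K$. Integrating one variable at a time, and passing to the leading coefficient each time, gives
$$\mathbb E\,|\det(2X_0/\sqrt n)|^{-1/4}\le K^n.\tag{4}$$

*Step 2: the actual data.* Given the past before time $1-n$, the map from the innovations to $\mathbf s$ is triangular with unit diagonal. Thus $\mathbf s$ has a density bounded by $C^n$.

By (T1), $\|\mathbf s\|^2\le C(n+\tau)$ except with probability $2\exp(-\tau)$. On this ball, the density of $\mathbf s$ is at most $\exp(C(n+\tau))$ times the standard Gaussian density. Markov's inequality and (4) now give, with probability at least $1-3\exp(-\tau)$,
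$$\log\det H_0\ge2n\log n-C(n+\tau).$$

*Step 3: conclusion.* We have $\log\det H\le2n\log(\operatorname{tr}H/(2n))$, and (T1) gives $\operatorname{tr}H\le Cn(N+\tau)$. Hence
$$\log\frac{\det H}{\det H_0}\le2n\log\frac Nn+C(n+\tau).$$
Split the sum in $\|Pe\|=\|\sum_kx(k)e(k)\|_{H^{-1}}$ at $k=3n$. The first part has squared norm at most $\sum_{k=1}^{3n}e^2(k)\le C(n+\tau)$, and (T3) bounds the second. The same argument applies to $w$. ■

For somewhat smaller orders, the usual frequency-domain argument (see, e.g., Xiao and Wu (2012)) controls all the eigenvalues of $H$.

**Proposition 2. [Excitation for ARX models]**
There is $c_0>0$ such that, if $p\log N\le c_0N$, then w.p. 1, for all large $N$,
$$cNI\preceq H\preceq CNI.\tag{5}$$

**Proof:** We may give both signals $n=\max(n_{\rm a},n_{\rm b})$ lags. Set $s(k)$ to zero outside $[1-n,N-1]$ and sum $x(k)x'(k)$ over all $k\in\mathbb Z$. The result is a block Toeplitz matrix $H+H_-+H_+$, where $H_-$ and $H_+$ collect the terms with $k\le0$ and $k>N$.

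Denote its blocks by $G(h)$. Its deviation from its mean has norm at most
$$\sup_\omega\Big\|\sum_{|h|<n}(G(h)-\mathbb EG(h))\exp(\mathrm i\omega h)\Big\|.$$
For fixed $\omega$, each entry is a centred quadratic form in $(e,w)$ with operator norm $O(n)$ and squared Frobenius norm $O(nN)$.

Also, $\|H_\pm\|\le\sup_\omega\|\sum_ks(k)\exp(\mathrm i\omega k)\|^2$, where $k$ ranges over the $n-1$ samples at the corresponding end, and $\|\mathbb EH_\pm\|\le Cn$.

By Bernstein's inequality for trigonometric polynomials, each supremum is at most a constant times the maximum over a grid of $O(n)$ frequencies. Applying (T1) with $\tau=3\log N$ gives
$$\|H-N\Gamma\|\le C\big(\sqrt{nN\log N}+n\log N\big)$$
with probability at least $1-CN^{-2}$. For small $c_0$, the Borel–Cantelli lemma yields (5). ■

### 3.2 Behaviour in validation

The next proposition links the criterion to the refitted estimate in both directions. It is deterministic and allows $H$ to be singular. It starts from the familiar fact that validation residuals dominate training residuals.

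**Proposition 3. [From validation to refitting]**
Fix any $D$ at which $\mathrm{CV}$ is defined, and let $\hat\theta=\theta_{\rm o}+\hat\delta$ be the corresponding refitted estimate. Put $\kappa=Q/(Q-1)\le2$ and
$$g=X'(Y-X\hat\theta)=b-H\hat\delta=\kappa D\hat\theta.$$
Then
$$\|X\hat\delta\|^2\le10\|Pe\|^2+8\big(\mathrm{CV}(D)-\|e\|^2\big),\tag{6}$$
$$\|e\|^2-\mathrm{CV}(D)\le2b'\hat\delta+g'(H+D)^{-1}g.\tag{7}$$

**Proof:** Let $\tilde\theta$ minimize $\|Y-X\theta\|^2+\theta'D\theta$. The estimate $\hat\theta^{T_q}$ minimizes the same cost without the terms in $V_q$. Adding the two optimality inequalities gives
$$\|Y_{V_q}-X_{V_q}\tilde\theta\|^2\le\|Y_{V_q}-X_{V_q}\hat\theta^{T_q}\|^2.$$
Thus $\tilde r=Y-X\tilde\theta$ satisfies $\|\tilde r\|^2\le\mathrm{CV}(D)$.

The refit uses the penalty $\kappa D$, so $(H+D)(\tilde\theta-\hat\theta)=g/Q$. With $\hat r=e-X\hat\delta$ and $S=X(H+D)^{-1}X'$, this gives
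$$\tilde r=(I-S/Q)\hat r,\qquad0\preceq S\preceq P.$$
Since $(I-P)\tilde r=(I-P)e$, we obtain
$$\|P\hat r\|^2\le\kappa^2\|P\tilde r\|^2\le4\big(\mathrm{CV}(D)-\|e\|^2+\|Pe\|^2\big).$$
Now (6) follows from $X\hat\delta=Pe-P\hat r$. Finally,
$$\|\tilde r\|^2\ge\|\hat r\|^2-\hat r'S\hat r\ge\|e\|^2-2b'\hat\delta-g'(H+D)^{-1}g,$$
which proves (7). ■

We now show that the criterion falls below the loss of the true system by an amount of order at least $\min(p,N)$. The penalties used for this purpose resemble the plug-in rule of Hoerl and Kennard (1970).

**Proposition 4. [Overfitting for ARX models: validation]**
Let $p\to\infty$. Assume that the folds are shuffled or that $p\log N\le c_0N$. Then for every $\eta>0$ there is $c_\eta>0$ such that, for all large $N$,
$$\mathbb P\Big(\inf_D\mathrm{CV}(D)\le\|e\|^2-c_\eta\min(p,N)\Big)\ge1-\eta.$$

**Proof:** Let $M$ consist of the $m=\min(p-|J|,N)$ coordinates outside $J$ with the smallest lags. For large $N$, these lags are at most $2N$. Letting the other penalties tend to infinity, we may discard all columns outside $J\cup M$.

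Write $\zeta_j^T=b_j^T/\sqrt N$, and $\zeta_j$ for the full-sample value, which is nonzero w.p. 1. These are normalized sums. For $t\in(0,1]$, choose
$$D_{jj}=\sqrt N\quad(j\in J),\qquad D_{jj}=N+\frac N{t\zeta_j^2}\quad(j\in M).$$
This choice does not depend on the partition. Below, $O_P$ bounds are uniform in $t$.

For any $T$, let $A_T=H_T+D$. The error of the fit on $T$ with penalty $D$ is $\delta^T=A_T^{-1}(b^T-D\theta_{\rm o})$, and
$$\mathrm{CV}(D)-\|e\|^2=\sum_q\Big(\|X_{V_q}\delta^{T_q}\|^2-2(b^{V_q})'\delta^{T_q}\Big).\tag{8}$$

*Step 1: leading term of the error.* Define $v_j^T=t\zeta_j^2\zeta_j^T/\sqrt N$ on $M$ and $v^T_j=0$ on $J$. Put $\rho^T=\delta^T-v^T$. Then
$$A_T\rho^T=h^T-(H_T+NI_M)v^T,$$
where $I_M$ projects onto the coordinates in $M$, and $h^T$ equals $b^T-\sqrt N\theta_{\rm o}$ on $J$ and zero on $M$. In particular, $\mathbb E\|h^T\|^2\le CN$. Since $H_T+NI_M\preceq A_T$,
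$$\|\rho^T\|^2_{A_T}\le2\|h^T\|^2_{A_T^{-1}}+2\big(\|Xv^T\|^2+N\|v^T\|^2\big).\tag{9}$$

We claim that
$$\mathbb E\big[\|Xv^T\|^2+N\|v^T\|^2\big]\le Ct^2m.\tag{10}$$
By (T2), this bound holds for $N\|v^T\|^2$, and hence for $N\|v^T\|_\Gamma^2$. The remaining term is
$$(v^T)'(H-N\Gamma)v^T=\frac{t^2}{\sqrt N}\sum_{i,j\in M}\frac{H_{ij}-N\Gamma_{ij}}{\sqrt N}\,\zeta_i^2\zeta_i^T\zeta_j^2\zeta_j^T.$$
Each summand is a product of seven normalized sums. A partition of seven objects with no singleton has a block of size at least three, so by (T2) each summand has mean $O(N^{-1/2})$. The total is $O(t^2m^2/N)$, which proves (10).

*Step 2: the remainder.* From now on $T=T_q$ and $V=V_q$. Every vector $a$ satisfies $N\|a_M\|^2\le\|a\|_{A_T}^2$ and
$$(H_T)_{JJ}\,a_J=X_{T,J}'X_Ta-(H_T)_{JM}\,a_M,$$
where $X_{T,J}$ contains the columns of $X_T$ in $J$. Here $\|(H_T)_{JJ}^{-1}\|=O_P(1/N)$, $\|X_{T,J}\|=O_P(\sqrt N)$, and $\mathbb E\|(H_T)_{JM}\|_F^2\le C(N^2+mN)$. It follows that $\|a\|\le O_P(N^{-1/2})\|a\|_{A_T}$ uniformly in $a$. Together with (9) and (10), this gives
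$$\|A_T^{-1}\|=O_P(1/N),\qquad\|\rho^T\|_{A_T}=O_P(1+t\sqrt m).\tag{11}$$

Split $b^V$ into its parts on $J$ and $M$. Using (11) on $J$ and $A_T^{-1}\preceq D^{-1}$ on $M$, we get $\|b^V\|_{A_T^{-1}}=O_P(1+\sqrt{tm})$. By the Cauchy–Schwarz inequality,
$$(b^V)'\delta^T=t\sum_{j\in M}\zeta_j^2\zeta_j^T\zeta_j^V+O_P(t^{3/2}m+\sqrt m).\tag{12}$$

*Step 3: the gain.* The terms $x(k)e(k)$ are martingale differences, so for any sets $U,U'$,
$$\operatorname{Cov}(\zeta_i^U,\zeta_j^{U'})=\sigma^2\Gamma_{ij}|U\cap U'|/N.$$
By (T2), for large $N$,
$$\mathbb E[\zeta_j^2\zeta_j^T\zeta_j^V]=2\sigma^4\Gamma_{jj}^2\frac{Q-1}{Q^2}+O(1/N)\ge c.$$
Expand the covariance of summands $i$ and $j$ of (12) in cumulants. Each term contains either a block of size at least three or a pair linking the two summands. This covariance is therefore $O(N^{-1/2}+|\Gamma_{ij}|)$.

Since $\sum_{i,j\in M}|\Gamma_{ij}|\le Cm^{3/2}$, the sum in (12) has variance $o(m^2)$. It thus exceeds $cm$ with probability tending to one.

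*Step 4: the cost.* We show that
$$\|X_V\delta^T\|^2=O_P(t^2m)+o_P(m).\tag{13}$$
If $p\log N\le c_0N$, then (5) and (11) give $\|X_V\rho^T\|^2\le CN\|\rho^T\|^2=O_P(1+t^2m)$. With (10), this proves (13).

For the remaining values of $N$, the folds are shuffled and $m\ge cN/\log N$. We use an exchangeability argument of the kind common in stability analysis (Bousquet and Elisseeff (2002)). For $k\in V$, the normal equations give
$$\delta^T=\delta^{T\cup\{k\}}-A_T^{-1}x(k)\big(e(k)-x'(k)\delta^{T\cup\{k\}}\big).$$
With $\ell=\max_kx'(k)D^{-1}x(k)$, it follows that
$$\|X_V\delta^T\|^2\le2(1+\ell)^2\sum_{k\in V}\big(x'(k)\delta^{T\cup\{k\}}\big)^2+2\ell^2\|e\|^2.\tag{14}$$

Let $T'$ be a uniformly random set of size $N_T+1$, independent of the data. The pairs $(T,k)$ with $k\notin T$ correspond bijectively to the pairs $(T',k)$ with $k\in T'$. Since $D$ does not depend on the partition, the sum in (14) has mean
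$$\frac{N_V}{N_T+1}\,\mathbb E\|X_{T'}\delta^{T'}\|^2\le C(t^2m+\sqrt N).$$
Here we used (9), (10) and $\|h^{T'}\|^2_{A_{T'}^{-1}}\le\|h^{T'}\|^2/\sqrt N$.

Furthermore,
$$\ell\le\frac{\max_k\|x_J(k)\|^2}{\sqrt N}+\frac tN\Big(\sum_{j\in M}\zeta_j^4\Big)^{1/2}\Big(\sum_{k=-2N}^N\|s(k)\|^4\Big)^{1/2}=O_P\Big(\frac{\log N+t\sqrt m}{\sqrt N}\Big).$$
Since $\|e\|^2=O_P(N)$ and $\sqrt N=o(m)$, (13) follows.

Inserting these estimates into (8) gives
$$\mathrm{CV}(D)-\|e\|^2\le m\big(-ct+O_P(t^{3/2})+o_P(1)\big).$$
For a given $\eta$, a sufficiently small fixed $t$ proves the claim. ■

## 4. CONSISTENCY OF THE CROSS-VALIDATED ESTIMATE

### 4.1 ARX model structure

The following proposition is the main result.

**Proposition 5. [Sharp consistency for ARX models]**
Let $\lambda^\star$ satisfy (3).

**(a)** For any folds, $p\le N$ and $1\le\tau\le cN$, with probability at least $1-C\exp(-\tau)$,
$$R_N\le C\,\frac{p\log(2N/p)+\tau}N.\tag{15}$$
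If $p/N\to0$, then w.p. 1, $R_N\to0$ and the estimated coefficients at every fixed lag converge to the true ones.

**(b)** For shuffled folds, if $\liminf p/N>0$, then $1/R_N=O_P(1)$. If in addition $p=O(N)$, then $1/\|\hat\theta-\theta_{\rm o}\|=O_P(1)$.

**(c)** For any folds, if $p\log N\le c_0N$, then $\|\hat\theta-\theta_{\rm o}\|\to0$ w.p. 1 and $\|\hat\theta-\theta_{\rm o}\|^2=O_P(p/N)$. If in addition $p\to\infty$, then
$$\|\hat\theta-\theta_{\rm o}\|^2\asymp_PR_N\asymp_Pp/N.$$

In particular, with shuffled folds, $R_N\to0$ (in probability or w.p. 1) **if and only if** $p/N\to0$.

**Proof:** *(a)* Set the penalties to zero on $J$ and let the others tend to infinity. On $J$, the fold errors tend to $(H_{T_q})_{JJ}^{-1}b_J^{T_q}$, and elsewhere they tend to zero.

By (T1), with probability at least $1-C\exp(-\tau)$, every fold and every training set $T$ satisfies $cNI\preceq(H_T)_{JJ}\preceq CNI$ and $\|b_J^T\|^2\le CN\tau$. Expanding as in (8), we get
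$$\inf_D\mathrm{CV}(D)\le\|e\|^2+C\tau.\tag{16}$$
Now (15) follows from (6) and Proposition 1. If $p/N\to0$, the choice $\tau=2\log N$ and the Borel–Cantelli lemma give $R_N\to0$ w.p. 1.

For the coefficients, let $n=\max(n_{\rm a},n_{\rm b},r)$. Let $S_i$ and $W_i$ be the $N\times2$ matrices with rows $s'(k-i)$ and $[e(k-i),w(k-i)]$. Write $X\hat\delta=\sum_{l=1}^nS_l\hat\delta_l$ with $\hat\delta_l\in\mathbb R^2$, setting absent coefficients to zero.

Let $P_i$ project onto the columns of $S_{i+1},\dots,S_{i+n}$. By (1),
$$(I-P_i)W_i\hat\delta_i=(I-P_i)\Big(X\hat\delta-\sum_{l<i}S_l\hat\delta_l\Big).\tag{17}$$
Fix $i$. Stationarity and Proposition 1 give $\|P_iW_i\|^2=o(N)$ w.p. 1. Hence $W_i'(I-P_i)W_i/N$ has a positive definite limit. If $\hat\delta_l\to0$ for all $l<i$, the right-hand side of (17) has norm $o(\sqrt N)$, so $\hat\delta_i\to0$. Induction on $i$ proves the claim.

*(b)* Since $D(H+D)^{-1}D\preceq D$,
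$$g'(H+D)^{-1}g\le2g'\hat\theta=2(e-X\hat\delta)'(X\theta_{\rm o}+X\hat\delta).$$
Then (7) gives
$$\|e\|^2-\mathrm{CV}(D)\le2b'\theta_{\rm o}+(4e-2X\theta_{\rm o})'X\hat\delta.$$
By Proposition 4 and (3), for large $N$ the left-hand side exceeds $c'_\eta N$, for some $c'_\eta>0$, with probability at least $1-\eta$.

On the right, $b'\theta_{\rm o}$ and $\|4e-2X\theta_{\rm o}\|$ are $O_P(\sqrt N)$. This proves the first claim. The second follows in the same way, because $\mathbb E\|4b-2H\theta_{\rm o}\|^2\le C(N^2+Np)$.

*(c)* By (5), the ratio of $R_N$ to $\|\hat\delta\|^2$ eventually lies between two positive constants. So (a) gives convergence w.p. 1. Since $\mathbb E\|b\|^2\le CNp$, we also have $\|Pe\|^2\le C\|b\|^2/N=O_P(p)$. The upper bound follows from (6) and (16).

For the lower bound, split $g$ into its parts on $J$ and $J^c$. The second part is $\kappa D_{J^c}\hat\delta$, where $D_{J^c}$ is $D$ with its entries on $J$ set to zero. Using (5) and $D_{J^c}\preceq H+D$,
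$$g'(H+D)^{-1}g\le\frac CN\|g_J\|^2+4g_{J^c}'\hat\delta_{J^c}\le C\Big(\frac{\|b_J\|^2}N+\|b\|\,\|\hat\delta\|+N\|\hat\delta\|^2\Big).$$
With $a_N^2=N\|\hat\delta\|^2/p$, inequality (7) becomes
$$\frac{\|e\|^2-\mathrm{CV}(D)}p\le O_P(1)\Big(\frac1p+a_N+a_N^2\Big).$$
Proposition 4 now gives $1/a_N=O_P(1)$.

Finally, if $p/N\not\to0$, part (b) applies along a subsequence. Together with (a), this proves the equivalence. ■

The penalties used for (16), which require knowledge of $J$, give squared error $O_P(1/N)$. By (c), minimizing the criterion loses a factor of order $p$ against this choice, even if the system has a single nonzero coefficient.

### 4.2 OE model structure

The instrumental-variable loss is not additive over folds, so Proposition 3 must be replaced. We have
$$L_T(\theta_{\rm o}+\delta)=\tfrac12\|g_T-\Xi_T\delta\|^2,\tag{18}$$
where
$$\Xi_T=\frac1{|T|}\sum_{k\in T}z(k)x'(k),\qquad g_T=\frac1{|T|}\sum_{k\in T}z(k)\big(y(k)-x'(k)\theta_{\rm o}\big).$$
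In this subsection, $\Xi$ and $g$ are the full-sample values. Maxima are taken over the folds, the training sets and the full sample.

**Proposition 6. [Deterministic error bound]**
Assume that the matrices $\Xi_T$ are invertible for all these sets. Let $\varrho=\max\|\Xi_T\Xi_{T'}^{-1}\|$ and $\gamma=\max\|g_T\|$. Then (3) implies
$$\|\Xi\hat\delta\|\le11\varrho^3(\gamma+N^{-1/2}).\tag{19}$$

**Proof:** At $\lambda=0$, each validation residual in (18) has norm at most $2\varrho\gamma$. By (3), there is therefore a fold $q$ such that $\delta=\hat\theta^{T_q}(\lambda^\star)-\theta_{\rm o}$ satisfies
$$\|\Xi_{V_q}\delta\|\le\beta:=3\varrho\gamma+N^{-1/2}.$$
Subtracting the normal equations for $T=T_q$ from those for the full sample gives
$$(\Xi'\Xi+\Lambda^2)(\hat\delta-\delta)=\Xi'(g-\Xi\delta)-\Xi_T'(g_T-\Xi_T\delta).$$
Taking the inner product with $\hat\delta-\delta$, we obtain $\|\Xi(\hat\delta-\delta)\|\le(1+\varrho)(\gamma+\varrho\beta)$. Adding $\|\Xi\delta\|\le\varrho\beta$ and using $\varrho\ge1$ proves (19). ■

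Up to an additive constant, the ARX loss also has the form (18), with $\Xi_T=(H_T/|T|)^{1/2}$. So, for both structures and without distributional assumptions, (19) gives consistency whenever the $\Xi_T$ have invertible limits and $g_T\to0$. This recovers the fixed-order results of Maroni et al. (2024), with an explicit error bound.

We now drop invertibility of the limit $\Xi_\star=\mathbb E[z(k)x'(k)]$. Define
$$\mathcal N=\{\delta:\ x_{\rm o}'(k)\delta=0\text{ w.p. 1}\},\qquad\Theta_{\rm o}=\theta_{\rm o}+\mathcal N.$$
The set $\Theta_{\rm o}$ consists of the parameter vectors that give the true transfer function, and $\mathcal N\subseteq\ker\Xi_\star$. If both model orders exceed the true ones, as in the second example of Maroni et al. (2024), common pole–zero factors make $\mathcal N$ nontrivial.

**Proposition 7. [Root-$N$ consistency for OE models]**
Assume that $\mathbb E[z(k)z'(k)]$ is invertible and that $\ker\Xi_\star=\mathcal N$. Then, for any folds,
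$$\hat\theta=O_P(1),\qquad\operatorname{dist}(\hat\theta,\Theta_{\rm o})=O_P(N^{-1/2}).$$
If $\mathcal N=\{0\}$, then also $\|\hat\theta-\theta_{\rm o}\|=O(\sqrt{\log N/N})$ w.p. 1.

**Proof:** By (T1), $\gamma$ and $\|\Xi_T-\Xi_\star\|$ are $O_P(N^{-1/2})$, and they are $O(\sqrt{\log N/N})$ w.p. 1. If $\mathcal N=\{0\}$, all the claims follow from (19).

Let $d=\dim\mathcal N\ge1$. It suffices to prove
$$\|\Xi_T^{-1}\|=O_P(\sqrt N),\tag{20}$$
where the norm is infinite if $\Xi_T$ is singular. Indeed, (20) gives $\varrho=O_P(1)$, so $\Xi\hat\delta=O_P(N^{-1/2})$ by (19). Hence $\hat\delta=O_P(1)$ and $\Xi_\star\hat\delta=O_P(N^{-1/2})$, as required.

We separate the identified and unidentified directions, as in Phillips (1989). Let the columns of $U$ and $W$ be orthonormal bases of $\ker\Xi_\star'$ and $\ker\Xi_\star$. Set
$$\mu(k)=U'z(k),\qquad\nu(k)=W'x(k),\qquad Z_T=N^{-1/2}\sum_{k\in T}\mu(k)\nu'(k).$$
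In bases that complete $U$ and $W$, one diagonal block of $\Xi_T$ has an invertible limit and the off-diagonal blocks are $O_P(N^{-1/2})$. The Schur complement of that block is $(\sqrt N/|T|)Z_T+O_P(1/N)$. Thus (20) follows if $Z_T^{-1}=O_P(1)$.

By (T2), along any sequence of sample sizes and deterministic sets with $|T|\ge N/Q$, a subsequence of $Z_T$ converges in law to a centred Gaussian matrix $Z$. It is enough to show that $\det Z\ne0$ w.p. 1 for every such limit. The support of $Z$ is a linear space $\mathcal L$, so we must show that the determinant does not vanish identically on $\mathcal L$.

The process $\mu$ is obtained by filtering $w$, and $\nu=W'(x-x_{\rm o})$ by filtering $e$. Let $\hat\mu(\omega)$ and $\hat\nu(\omega)$ be the frequency responses. The components of $\hat\mu$ are linearly independent because $\mathbb E[zz']$ is invertible. So are those of $\hat\nu$: a vector in $\mathcal N$ with zero output coefficients defines a finite filter that annihilates $u$, and is therefore zero.

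Take a real matrix $B\perp\mathcal L$, and let $\Phi\ge0$ be the continuous spectrum of $\mu'(k)B\nu(k)$. For $|\omega|\le1/N$ we have $|\sum_{k\in T}\exp(\mathrm i\omega k)|\ge|T|/2$. Hence
$$\operatorname{Var}\operatorname{tr}(B'Z_T)=\frac1{2\pi N}\int_{-\pi}^\pi\Phi(\omega)\Big|\sum_{k\in T}\exp(\mathrm i\omega k)\Big|^2d\omega\ \ge\ c\min_{|\omega|\le1/N}\Phi(\omega).$$
The left-hand side tends to zero, so $\Phi(0)=0$.

Since $e$ and $w$ are independent, $\Phi(0)$ is a positive multiple of $\int|\hat\mu(\omega)'B\,\overline{\hat\nu(\omega)}|^2d\omega$. The integrand therefore vanishes identically for every $B\perp\mathcal L$. This means that $\hat\mu(\omega)\hat\nu(\omega)^*\in\mathcal L+\mathrm i\mathcal L$ for all $\omega$.

By linear independence, $\det[\hat\mu(\omega_1),\dots,\hat\mu(\omega_d)]$ and $\det[\hat\nu(\omega_1),\dots,\hat\nu(\omega_d)]$ are nonzero real-analytic functions of $(\omega_1,\dots,\omega_d)$. At a point where neither vanishes, $\sum_l\hat\mu(\omega_l)\hat\nu(\omega_l)^*$ is an invertible element of $\mathcal L+\mathrm i\mathcal L$. A polynomial that vanishes on $\mathcal L$ also vanishes on $\mathcal L+\mathrm i\mathcal L$. So the determinant does not vanish identically on $\mathcal L$. ■

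The assumptions can be met for any amount of over-parameterization. Take $u$ white and $z(k)=[u(k-1),\dots,u(k-p)]'$. If $\Xi_\star\delta=0$, the filter from $u$ to $x_{\rm o}'\delta$ has zero impulse response at lags $0,\dots,p$. Its numerator has degree at most $p$, so the filter is zero and $\delta\in\mathcal N$.

## 5. CONCLUSIONS

For ARX models with shuffled folds, cross-validated multi-ridge regression is consistent in prediction exactly when the number of penalties is $o(N)$. Up to order $N/\log N$, each penalty costs order $1/N$ in squared error, regardless of sparsity. For OE models, the method attains the parametric rate without identifiability.

Several questions are not settled here. The converse in Proposition 5(b) is proved only for shuffled folds. For $N/\log N\ll p\ll N$, we control the in-sample prediction error and each coefficient, but not the Euclidean norm of the whole error vector, and the logarithm in (15) may be unnecessary. The OE result assumes fixed orders and fixed instrument filters. All the consistency results concern near-global minimizers of the criterion.
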